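\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Model}{\mathfrak{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A Short Proof of the Learning Guarantees for\\ Compressive Clustering and Compressive Mixture Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
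\maketitle

\begin{abstract}
We give a short proof of the theorems of Gribonval, Blanchard, Keriven and Traonmilin on learning cluster centers, and Gaussian mixtures with known covariance, from a \emph{sketch} of random Fourier moments. Both theorems reduce to estimates on separated Diracs, which follow from an integral formula for dipoles and a dilation argument. The proof is self-contained apart from Bernstein's inequality. It keeps the original features, separation assumptions and excess risk bounds, and removes up to two logarithmic factors from the sufficient sketch sizes.
\end{abstract}

\section{Introduction}

Compressive learning replaces a dataset by the average of $m$ random features and then fits a model to this average. With random Fourier features \citep{RR}, the method works well in practice for $k$-means \citep{KTTG} and for Gaussian mixtures \citep{KBGP}. Building on their general framework \citep{GBKTa}, \citet[Theorems 3.1 and 4.1]{GBKT} proved for both tasks that the sketch satisfies a restricted isometry property (RIP) on separated mixtures, and deduced bounds on the excess risk. We reprove these two theorems in full.

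For \textbf{compressive clustering} with $k$ centers in $\RR^d$, of norm at most $R$ and $2\eps$-separated, we show that the RIP holds with distortion $\delta$ and probability $1-\zeta$ as soon as
\[
m\ge C\delta^{-2}\Big[k^2d\,\log\frac{ekdR}{\eps\delta}+k\log\frac1\zeta\Big].
\]
The original condition has the additional factor $\log(ek)\min(\log(ek),d)$. For \textbf{compressive Gaussian mixture modeling} we remove the analogous factor.

The closest later work is that of \citet{BG}. They show that the reweighting of the Fourier features used for clustering is unnecessary, by means of deterministic bounds on the RIP constant, while relying on the original coherence estimates for the Gaussian kernel. For this kernel and independent frequencies, our proof also covers unweighted features, at the cost of a few lines (Remark~\ref{rk:plain}).

We retain two ideas from \citet{GBKT}: a difference of separated mixtures is a sum of almost orthogonal \emph{dipoles}, and the RIP can be obtained from pointwise concentration and a net, as in \citet{BDDW}. Most of the original proof is devoted to the estimates that these ideas require. We replace those estimates by three observations.
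\begin{itemize}
\item \emph{A dipole depends smoothly on its mass, its moment and its endpoints}, even when the endpoints merge. This is the integral formula~\eqref{eq:dipole}. Applied to the kernel it gives almost orthogonality. Applied to the features it gives a Lipschitz parametrization of all normalized differences of mixtures, so that only one finite-dimensional ball has to be covered. The clipped secant sets, tangent approximations and coherence criteria of \citet[Appendices A, B.2, B.5 and C.2]{GBKT} are not needed.
\item \emph{Concentration follows from almost orthogonality.} The exponential moment that controls Bernstein's inequality is, up to a factor $\sqrt2$, the squared kernel norm of a dilated copy of the same measure, see~\eqref{eq:dilation}. Dilation preserves separation, so this norm is bounded. This replaces the dipole moment computations and the interpolation argument of \citet[Appendices B.1, C.1 and C.5]{GBKT}, and it is where the logarithms are saved.
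\item \emph{The two tasks are one.} A sketch of Gaussians is exactly a weighted sketch of Diracs. The constant that links the sketch to the risk depends on the loss only through a Lipschitz bound.
\end{itemize}
Formula~\eqref{eq:dipole} is a divided difference, a classical tool for close exponentials \citep{Ull}; limits of merging dipoles were studied in the present context by \citet{TA}. Comparing kernel norms with Lipschitz test functions follows the Wasserstein viewpoint of \citet{VG}. The passage from the RIP to the risk is a condensed form of the argument of \citet{GBKT,GBKTa}.

Section~\ref{sec:setting} fixes the notation, and Sections~\ref{sec:clustering} and~\ref{sec:gmm} state the two theorems. Section~\ref{sec:rip} contains the estimates on Diracs, which Section~\ref{sec:special} specializes to each task. The excess risk bounds are completed in the appendix.

\section{The compressive learning setting}\label{sec:setting}

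Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ is a universal constant.

\subsection{Learning from a sketch}

A task is specified by a loss $\ell(x,h)$, where $x\in\RR^d$ and $h$ ranges over a class $\overline{\cH}$. The risk and the excess risk of $h$ under a distribution $\pi$ are
\[
\cR(\pi,h):=\E_{X\sim\pi}\,\ell(X,h),\qquad \cE(\pi,h):=\cR(\pi,h)-\inf_{h'\in\overline{\cH}}\cR(\pi,h').
\]
A bounded feature function $\Phi:\RR^d\to\mathbb{C}^m$ defines the operator $\cA(\pi):=\E_{X\sim\pi}\Phi(X)$. The sketch of a dataset with empirical distribution $\hat\pi_n$ is $\mathbf y:=\cA(\hat\pi_n)$.

In both tasks, each $h$ comes with a set $\Model_h$ of distributions $\tau$ such that $\cE(\tau,h)=0$. For $\cH\subseteq\overline{\cH}$ we write $\Model(\cH):=\bigcup_{h\in\cH}\Model_h$. Given tolerances $\nu,\nu'\ge0$, the learner returns any $\hat h\in\cH$ with
\begin{equation}\label{eq:decoder}
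\min_{\tau\in\Model_{\hat h}}\|\cA(\tau)-\mathbf y\|\le(1+\nu)\inf_{\tau\in\Model(\cH)}\|\cA(\tau)-\mathbf y\|+\nu'.
\end{equation}

\subsection{Form of the guarantees}

For random $\Phi$, the maximum mean discrepancy of the kernel $\kappa(x,x'):=\E\inner{\Phi(x),\Phi(x')}$ is given by $\|\tau-\tau'\|_\kappa^2=\E\|\cA(\tau)-\cA(\tau')\|^2$. The RIP on a set $\Model$ is the property
\begin{equation}\label{eq:rip}
(1-\delta)\|\tau-\tau'\|_\kappa^2\le\|\cA(\tau)-\cA(\tau')\|^2\le(1+\delta)\|\tau-\tau'\|_\kappa^2,\qquad\forall\tau,\tau'\in\Model.
\end{equation}
Let $h^\star$ minimize $\cR(\pi,\cdot)$ over $\overline{\cH}$. Each task specifies a distribution $\pi^\star\in\Model_{h^\star}$, and the risk bounds read
\begin{equation}\label{eq:risk}
\begin{split}
\cE(\pi,\hat h)\le{}&(2+\nu)C_{\cA}\big(\|\cA(\pi)-\cA(\hat\pi_n)\|+\|\cA(\pi)-\cA(\pi^\star)\|\big)\\
&+D(\pi\|\pi^\star)+d(\pi^\star,\cH)+C_{\cA}\nu',
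\end{split}
\end{equation}
where
\begin{align*}
D(\pi\|\pi^\star)&:=\sup_{h\in\overline{\cH}}\big(\cE(\pi,h)-\cE(\pi^\star,h)\big),\\
d(\pi^\star,\cH)&:=\inf_{\tau\in\Model(\cH)}\Big\{\sup_{h\in\cH}\big(\cE(\pi^\star,h)-\cE(\tau,h)\big)+(2+\nu)C_{\cA}\|\cA(\pi^\star)-\cA(\tau)\|\Big\}.
\end{align*}

\section{Guarantees for Compressive Clustering}\label{sec:clustering}

A hypothesis is a tuple $h=(c_1,\dots,c_k)\in\overline{\cH}:=(\RR^d)^k$, and $\ell(x,h):=\min_l\|x-c_l\|^p$, with $p=1$ for $k$-medians and $p=2$ for $k$-means.

\paragraph{Model set and separation.}
The set $\Model_h$ consists of the distributions supported on the centers of $h$. The excess risk of any hypothesis under such a distribution equals its risk. The class $\cH_{k,2\eps,R}$ consists of the tuples with $\max_l\|c_l\|\le R$ whose distinct entries are at least $2\eps$ apart. Given $h^\star=(c_1^\star,\dots,c_k^\star)$ and an associated Voronoi partition $W_1,\dots,W_k$, with ties broken arbitrarily, we set $\pi^\star:=\sum_l\pi(W_l)\delta_{c_l^\star}$.

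\paragraph{Feature function.}
Fix a scale $s>0$ and let $w(\xi):=1+\|\xi\|^2/d$. Draw $\omega_1,\dots,\omega_m$ independently with density proportional to $w^2(s\omega)e^{-s^2\|\omega\|^2/2}$, and set
\[
\Phi(x):=\frac1{\sqrt m}\Big[\frac{e^{\ii\inner{\omega_j,x}}}{w(s\omega_j)}\Big]_{j=1}^m.
\]
The kernel $\kappa(x,x')$ is then proportional to $e^{-\|x-x'\|^2/(2s^2)}$.

\begin{theorem}\label{thm:clustering}
Let $k\ge1$, $\eps:=4s\sqrt{\log(ek)}$, $R\ge\eps$ and $\delta,\zeta\in(0,1)$.
\begin{enumerate}
\item The RIP~\eqref{eq:rip} holds on $\Model(\cH_{k,2\eps,R})$ with probability at least $1-\zeta$, provided that
\begin{equation}\label{eq:mclust}
m\ge C\delta^{-2}k\Big[kd\,\log\frac{ekdR}{\eps\delta}+\log\frac1\zeta\Big].
\end{equation}
\item Suppose that this RIP holds. Then $\Phi$ is $(\sqrt{1+\delta}/s)$-Lipschitz. Moreover, for every $\cH\subseteq\cH_{k,2\eps,R}$, every dataset, every $\pi$ with integrable loss and every $\hat h$ satisfying~\eqref{eq:decoder}, the bound~\eqref{eq:risk} holds with
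\[
D(\pi\|\pi^\star)=0,\qquad C_{\cA}=15\sqrt{k/(1-\delta)}\,(2R)^p.
\]
\end{enumerate}
\end{theorem}

This implies Theorem 3.1 of \citet{GBKT}, in which the right-hand side of~\eqref{eq:mclust} is multiplied by $\log(ek)\min(\log(ek),d)$ and the constant $15$ is replaced by $56$.

\section{Guarantees for Compressive Gaussian Mixtures}\label{sec:gmm}

Fix a positive definite matrix $\Sigma$. A hypothesis $h\in\overline{\cH}$ now consists of means $c_1,\dots,c_k\in\RR^d$ and a probability vector $\alpha\in\RR^k$. It defines the density $\pi_h:=\sum_l\alpha_l\,\cN(c_l,\Sigma)$ and the loss $\ell(x,h):=-\log\pi_h(x)$.

\paragraph{Model set and separation.}
We take $\Model_h:=\{\pi_h\}$ and $\pi^\star:=\pi_{h^\star}$. The excess risk $\cE(\pi_h,h')$ is the Kullback--Leibler divergence $\mathrm{KL}(\pi_h\|\pi_{h'})$. The class $\cH_{k,2\eps,R}$ is defined by the same constraints on the $c_l$ as before, in the Mahalanobis norm $\|\Sigma^{-1/2}\cdot\|$.

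\paragraph{Feature function.}
Fix $s\ge1$, draw $\omega_1,\dots,\omega_m$ independently from $\cN(0,s^{-2}\Sigma^{-1})$, and set $\Phi(x):=m^{-1/2}[e^{\ii\inner{\omega_j,x}}]_{j=1}^m$.

\begin{theorem}\label{thm:gmm}
Let $k\ge1$, $\eps:=4\sqrt{(2+s^2)\log(ek)}$, $R\ge\eps$ and $\delta,\zeta\in(0,1)$.
\begin{enumerate}
\item The RIP~\eqref{eq:rip} holds on $\Model(\cH_{k,2\eps,R})$ with probability at least $1-\zeta$, provided that
\begin{equation}\label{eq:mgmm}
m\ge C\delta^{-2}(1+2/s^2)^{d/2}\,k\Big[kd\Big(\frac d{s^2}+\log\frac{ekRs}{\delta}\Big)+\log\frac1\zeta\Big].
\end{equation}
\item Suppose that this RIP holds. Then for every $\cH\subseteq\cH_{k,2\eps,R}$, every dataset, every $\pi$ with integrable loss and every $\hat h$ satisfying~\eqref{eq:decoder}, the bound~\eqref{eq:risk} holds with
\[
C_{\cA}=6\sqrt{k/(1-\delta)}\,R^2(1+2/s^2)^{d/4}.
\]
\end{enumerate}
\end{theorem}

When $\pi$ has finite differential entropy, the left-hand side of~\eqref{eq:risk} is $\mathrm{KL}(\pi\|\pi_{\hat h})-\mathrm{KL}(\pi\|\pi_{h^\star})$. The result implies Theorem 4.1 of \citet{GBKT}, in which the right-hand side of~\eqref{eq:mgmm} is multiplied by $\log(ek)\min(\log(ek),s^2)$ and the constant $6$ is replaced by $46$.

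\section{Establishing the RIP for separated Diracs}\label{sec:rip}

\subsection{Two estimates at unit scale}

Let $\gamma:=\cN(0,I_d)$ and $K(z):=e^{-\|z\|^2/2}$. For a finitely supported real signed measure $\mu$, put
\[
\hat\mu(\xi):=\int e^{\ii\inner{\xi,x}}d\mu(x),\qquad
\|\mu\|_K^2:=\E_{\xi\sim\gamma}|\hat\mu(\xi)|^2=\iint K(x-x')\,d\mu(x)\,d\mu(x').
\]
Set $\lambda:=4\sqrt{\log(ek)}\ge4$ and fix $r\ge\lambda$. Let $\cS$ be the set of real multiples of differences $\tau-\tau'$, where each of $\tau,\tau'$ is a probability measure with at most $k$ atoms, of norm at most $r$ and at least $2\lambda$ apart.

Consider a weight $w:\RR^d\to[1,\infty)$ with $A:=\E_\gamma w^2<\infty$. Draw $\xi_1,\dots,\xi_m$ independently from $\Lambda:=A^{-1}w^2\gamma$, and define the random seminorm
\[
\|\mu\|_m^2:=\frac Am\sum_{j=1}^m\frac{|\hat\mu(\xi_j)|^2}{w^2(\xi_j)},\qquad\text{so that}\quad\E\|\mu\|_m^2=\|\mu\|_K^2.
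\]

\begin{theorem}\label{thm:core}
Assume that $w(\xi)\ge1+\|\xi\|^2/\beta$ for some $\beta\ge1$. Let $\delta,\zeta\in(0,1)$ and
\begin{equation}\label{eq:mcore}
m\ge C\delta^{-2}Ak\Big[kd\,\log\frac{kr\beta A}{\delta}+\log\frac1\zeta\Big].
\end{equation}
With probability at least $1-\zeta$, every $\mu\in\cS$ satisfies $(1-\delta)\|\mu\|_K^2\le\|\mu\|_m^2\le(1+\delta)\|\mu\|_K^2$.
\end{theorem}

\begin{proposition}\label{prop:lip}
If $\mu\in\cS$ and $g$ is $L$-Lipschitz on $\{x:\|x\|\le r\}$, then $|\int g\,d\mu|\le3\sqrt k\,rL\,\|\mu\|_K$.
\end{proposition}

\subsection{Dipoles and almost orthogonality}

\begin{definition}
A \emph{dipole} is a measure $\rho=a\delta_x+b(\delta_x-\delta_y)$ with $ab\ge0$. It has \emph{segment} $[x,y]$, \emph{length} $\Delta:=\|x-y\|$, \emph{mass} $a$ and \emph{moment} $v:=b(x-y)$. Its \emph{direction} is a unit vector $u$ with $x-y=\Delta u$.
\end{definition}

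Two atoms of opposite signs form a dipole, $x$ being the heavier one. So does a single atom, with $b=0$ and $y=x$. For smooth $g$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:dipole}
\int g\,d\rho=a\,g(x)+\int_0^1\inner{v,\nabla g(tx+(1-t)y)}\,dt.
\end{equation}
The coefficient $b$ can be arbitrarily large for a short dipole of unit norm, but it appears in~\eqref{eq:dipole} only through $v$, which stays bounded.

\begin{lemma}\label{lem:one}
Let $\rho$ be a dipole of length at most $\sqrt2\lambda$.
\begin{enumerate}
\item[(i)] We have $a^2+\|v\|^2/(1+\lambda^2)\le\|\rho\|_K^2$. In particular, $|a|+\|v\|\le\sqrt2\lambda\|\rho\|_K$.
\item[(ii)] We have $|\hat\rho(\xi)|^2\le(2+\inner{\xi,u}^2)\|\rho\|_K^2$ for all $\xi$.
\item[(iii)] The image of $\rho$ under a linear map $T$ of norm at most $\sqrt2$ satisfies $\|T_\#\rho\|_K^2\le2\|\rho\|_K^2$.
\end{enumerate}
\end{lemma}

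\begin{proof}
Write $z:=\inner{\xi,u}$. Expanding the squares gives
\[
\|\rho\|_K^2=a^2+2b(a+b)(1-e^{-\Delta^2/2}),\qquad|\hat\rho(\xi)|^2=a^2+2b(a+b)(1-\cos(\Delta z)).
\]
Here $b(a+b)\ge b^2$, and $1-e^{-\Delta^2/2}\ge\Delta^2/(2+\Delta^2)$ because $e^t\ge1+t$. This proves the first part of (i). The second follows from Cauchy--Schwarz and $2+\lambda^2\le2\lambda^2$. For (ii), the bound $1-\cos t\le\min(t^2/2,2)$ yields $(2+\Delta^2)(1-\cos(\Delta z))\le\Delta^2(z^2+2)$, hence $1-\cos(\Delta z)\le(2+z^2)(1-e^{-\Delta^2/2})$. Finally, (iii) follows from $1-e^{-\Delta^2}\le2(1-e^{-\Delta^2/2})$.
\end{proof}

We use the pairing of \citet[Lemma 5.4]{GBKT}. It separates whole segments, and not only their endpoints, which is what makes~\eqref{eq:dipole} applicable.

\begin{lemma}\label{lem:pair}
Each $\mu\in\cS$ is a sum of at most $2k$ dipoles of length at most $\lambda$, with endpoints of norm at most $r$, whose segments are at least $\lambda$ apart.
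\end{lemma}

\begin{proof}
We may assume that $\mu=\tau-\tau'$. Match an atom of $\tau$ with an atom of $\tau'$ when their distance is less than $\lambda$. By separation, no atom is matched twice. Each matched pair and each unmatched atom gives a dipole.

Two unmatched atoms are at least $\lambda$ apart. An unmatched atom is at least $2\lambda$ away from one endpoint of any matched pair, hence at least $\lambda$ away from its segment. Finally, consider two matched pairs, with $x,x'$ atoms of $\tau$ and $y,y'$ atoms of $\tau'$. For $z\in[x,y]$ and $z'\in[x',y']$, the triangle inequality gives
\[
4\lambda\le\|x-x'\|+\|y-y'\|\le\|x-y\|+\|x'-y'\|+2\|z-z'\|\le2\lambda+2\|z-z'\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:orth}
Let $\rho_1,\dots,\rho_N$, with $N\le2k$, be dipoles of length at most $\sqrt2\lambda$ whose segments are at least $\lambda$ apart. Then
\[
\frac12\sum_l\|\rho_l\|_K^2\le\Big\|\sum_l\rho_l\Big\|_K^2\le\frac32\sum_l\|\rho_l\|_K^2.
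\]
\end{lemma}

\begin{proof}
For $\|z\|\ge\lambda$, the quantities $K(z)$, $\nabla K(z)=-zK(z)$ and $\nabla^2K(z)=(zz^T-I)K(z)$ all have (operator) norm at most $\|z\|^2K(z)\le\lambda^2e^{-\lambda^2/2}$. For $l\ne j$, apply~\eqref{eq:dipole} in each variable and then Lemma~\ref{lem:one}(i):
\begin{align*}
\Big|\iint K(x-x')\,d\rho_l(x)\,d\rho_j(x')\Big|
&\le\lambda^2e^{-\lambda^2/2}(|a_l|+\|v_l\|)(|a_j|+\|v_j\|)\\
&\le2\lambda^4e^{-\lambda^2/2}\|\rho_l\|_K\|\rho_j\|_K.
\end{align*}
By Cauchy--Schwarz, the cross terms add up to at most $4k\lambda^4e^{-\lambda^2/2}\sum_l\|\rho_l\|_K^2$ in absolute value. Since $\log(ek)\le k$,
\[
4k\lambda^4e^{-\lambda^2/2}=1024\,k\log^2(ek)\,(ek)^{-8}\le1024\,e^{-8}<1/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
As $\mu$ has total mass zero, we may assume that $g(0)=0$, so that $|g|\le rL$ on the ball. Decompose $\mu=\sum_l\rho_l$ by Lemma~\ref{lem:pair}. Lemma~\ref{lem:one}(i), Cauchy--Schwarz and $r\ge\lambda\ge4$ give
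\[
\Big|\int g\,d\rho_l\Big|\le L(r|a_l|+\|v_l\|)\le L\sqrt{r^2+1+\lambda^2}\,\|\rho_l\|_K\le\tfrac32rL\|\rho_l\|_K.
\]
By Lemma~\ref{lem:orth}, $\sum_l\|\rho_l\|_K\le(2k\sum_l\|\rho_l\|_K^2)^{1/2}\le2\sqrt k\,\|\mu\|_K$.
\end{proof}

\subsection{From almost orthogonality to concentration}

We use Bernstein's inequality in the following form \citep[Corollary 2.10, applied to $\pm X$]{Mas}. If $X_1,\dots,X_m$ are independent copies of a real variable $X$, and $\E|X|^q\le\frac{q!}2VM^{q-2}$ for all integers $q\ge2$, then for every $t>0$,
\begin{equation}\label{eq:bernstein}
\mathbb P\Big(\Big|\frac1m\sum_jX_j-\E X\Big|\ge t\Big)\le2\exp\Big(-\frac{mt^2}{2(V+Mt)}\Big).
\end{equation}

\begin{lemma}\label{lem:conc}
If $\mu\in\cS$, $\|\mu\|_K=1$ and $0<t\le1$, then
\[
\mathbb P\big(\big|\|\mu\|_m^2-1\big|\ge t\big)\le2\exp\Big(-\frac{mt^2}{480Ak}\Big).
\]
\end{lemma}

\begin{proof}
Write $\mu=\sum_{l=1}^N\rho_l$ as in Lemma~\ref{lem:pair}, so that $\sum_l\|\rho_l\|_K^2\le2$ by Lemma~\ref{lem:orth}. The variable $\|\mu\|_m^2$ is an average of independent copies of $X:=A|\hat\mu|^2/w^2$ under $\Lambda$. Introduce the probability measure
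\[
Q:=X\Lambda=|\hat\mu|^2\gamma,\qquad\text{for which}\quad\E_\Lambda X^q=\E_QX^{q-1}.
\]

\textbf{Step 1: $Q$ is subgaussian.} Let $u$ be a unit vector, and let $T:=I+(\sqrt2-1)uu^T$ be the dilation by $\sqrt2$ along $u$. Comparing densities shows that $e^{\inner{\xi,u}^2/4}\gamma=\sqrt2\,T_\#\gamma$. Since $T$ is symmetric,
\begin{equation}\label{eq:dilation}
\E_Q\,e^{\inner{\xi,u}^2/4}=\sqrt2\,\E_\gamma|\hat\mu(T\xi)|^2=\sqrt2\,\|T_\#\mu\|_K^2.
\end{equation}
The map $T$ multiplies every distance by a factor between $1$ and $\sqrt2$, so Lemma~\ref{lem:orth} applies to the dipoles $T_\#\rho_l$. Together with Lemma~\ref{lem:one}(iii), it gives
\[
\|T_\#\mu\|_K^2\le\tfrac32\sum_l\|T_\#\rho_l\|_K^2\le3\sum_l\|\rho_l\|_K^2\le6.
\]

\textbf{Step 2: moments of $X$.} Let $u_l$ be the direction of $\rho_l$ and put $M:=16Ak$. By $w\ge1$, Lemma~\ref{lem:one}(ii), Cauchy--Schwarz and $N\le2k$,
\[
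X(\xi)\le2A\sum_{l=1}^N\big(2+\inner{\xi,u_l}^2\big)\le M\Big(\frac12+\frac1N\sum_{l=1}^N\frac{\inner{\xi,u_l}^2}4\Big).
\]
Convexity of the exponential and Step 1 give $\E_Qe^{X/M}\le6\sqrt{2e}\le14$. Hence, for $q\ge2$,
\[
\E_\Lambda X^q=\E_QX^{q-1}\le14\,(q-1)!\,M^{q-1}\le\frac{q!}2(14M)M^{q-2}.
\]
Apply~\eqref{eq:bernstein} with $V=14M$, noting that $2(V+Mt)\le30M=480Ak$.
\end{proof}

\subsection{From concentration to the RIP}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
If $\|\mu\|_K=0$ then $\hat\mu\equiv0$. By homogeneity, it thus suffices to treat $\cS_1:=\{\mu\in\cS:\|\mu\|_K=1\}$. For each $\mu\in\cS_1$, fix a decomposition from Lemma~\ref{lem:pair}, pad it to $2k$ terms with zero dipoles at the origin, and set
\[
\theta(\mu):=(a_l,v_l,x_l,y_l)_{l=1}^{2k}.
\]
This vector has dimension $2k(3d+1)\le8kd$. Let $\|\theta\|_*$ be the largest Euclidean norm of its $8k$ blocks. Lemmas~\ref{lem:one}(i) and~\ref{lem:orth} give $|a_l|+\|v_l\|\le2\lambda$, so $\|\theta(\mu)\|_*\le2r$. By~\eqref{eq:dipole},
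\[
\hat\mu(\xi)=\sum_{l=1}^{2k}\Big(a_le^{\ii\inner{\xi,x_l}}+\ii\inner{\xi,v_l}\int_0^1e^{\ii\inner{\xi,tx_l+(1-t)y_l}}dt\Big).
\]
Suppose that $\|\theta(\mu)-\theta(\mu')\|_*\le\eta$. Corresponding exponentials differ by at most $\eta\|\xi\|$, so corresponding summands differ by at most $\eta(1+\|\xi\|)(1+2r\|\xi\|)\le2r\eta(1+\|\xi\|)^2$. Therefore
\begin{equation}\label{eq:param}
\|\mu-\mu'\|_m\le4krB\eta,\qquad\text{where}\quad B^2:=\frac Am\sum_{j=1}^m\frac{(1+\|\xi_j\|)^4}{w^2(\xi_j)}.
\end{equation}
Since $(1+\|\xi\|)^2\le2\beta w(\xi)$, we always have $B\le B_0:=2\beta\sqrt A$.

Take $\eta:=\delta/(24krB_0)$, and choose a maximal family $F\subseteq\cS_1$ whose parameters are more than $\eta$ apart. Comparing volumes of balls gives $|F|\le(1+4r/\eta)^{8kd}$. By Lemma~\ref{lem:conc} with $t=\delta/6$, outside an event of probability at most
\begin{equation}\label{eq:union}
2\Big(1+\frac{96kr^2B_0}{\delta}\Big)^{8kd}\exp\Big(-\frac{m\delta^2}{17280Ak}\Big),
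\end{equation}
every $\mu'\in F$ satisfies $|\|\mu'\|_m-1|\le|\|\mu'\|_m^2-1|\le\delta/6$. By maximality and~\eqref{eq:param}, every $\mu\in\cS_1$ is within $\delta/6$ of $F$ in the seminorm $\|\cdot\|_m$. Thus $|\|\mu\|_m-1|\le\delta/3$, which implies $|\|\mu\|_m^2-1|\le\delta$. As $r\ge4$, condition~\eqref{eq:mcore} with $C$ large enough makes~\eqref{eq:union} at most $\zeta$.
\end{proof}

\begin{remark}[Unweighted features]\label{rk:plain}
The conclusion of Theorem~\ref{thm:core} also holds for $w\equiv1$, with $A=1$ and $\beta=d$ in~\eqref{eq:mcore}. Indeed, the growth of $w$ served only to bound $B$. Let $q:=\lceil\log(2/\zeta)\rceil$. We have $(1+\|\xi\|)^4\le8(1+\|\xi\|^4)$ and $\E_\gamma\|\xi\|^{4q}=\prod_{j=0}^{2q-1}(d+2j)\le(d+4q)^{2q}$, so Minkowski's inequality gives $(\E B^{2q})^{1/q}\le16(d+4q)^2$. By Markov's inequality, $B\le B_0:=7(d+4q)$ with probability at least $1-\zeta/2$. With this $B_0$ and $C$ large enough, \eqref{eq:union} is at most $\zeta/2$, because $kd\log(d+4q)\le kd\log(kd)+4q$. The reduction below then gives Theorem~\ref{thm:clustering} for $w\equiv1$ as well.
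\end{remark}

\section{Specializing to Diracs and Gaussians}\label{sec:special}

For Gaussian mixtures we may assume that $\Sigma=I$. Indeed, replacing $x$ by $\Sigma^{-1/2}x$ and $\omega$ by $\Sigma^{1/2}\omega$ preserves the sketch and changes the loss by an additive constant. Write $\pi_c:=\delta_c$ for clustering and $\pi_c:=\cN(c,I)$ for Gaussian mixtures.

\subsection{Sketch sizes}

We apply Section~\ref{sec:rip} with $\xi_j:=\sigma\omega_j$, $r:=R/\sigma$ and the following parameters.
\[
\begin{array}{|l||c|c|c|c|}
\hline
 & \sigma & w(\xi) & \beta & A=\E_\gamma w^2\\ \hline\hline
\text{Diracs} & s & 1+\|\xi\|^2/d & d & 4+2/d\le6\\ \hline
\text{Gaussians} & \sqrt{2+s^2} & \exp(\|\xi\|^2/(2\sigma^2)) & 2\sigma^2 & (1+2/s^2)^{d/2}\\ \hline
\end{array}
\]
In both rows, $\eps=\sigma\lambda$ and $w(\xi)\ge1+\|\xi\|^2/\beta$. Moreover, $\xi_j$ has law $\Lambda$ and
\[
\cA(\pi_c)=\frac1{\sqrt m}\Big[\frac{e^{\ii\inner{\xi_j,c/\sigma}}}{w(\xi_j)}\Big]_{j=1}^m.
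\]
For Diracs these are the definitions. For Gaussians, $1/w(\xi_j)=e^{-\|\omega_j\|^2/2}$ is the characteristic function of $\cN(0,I)$ at $\omega_j$. The measure $w^2\gamma$ has density $(2\pi)^{-d/2}e^{-s^2\|\xi\|^2/(2\sigma^2)}$, so it is $(\sigma/s)^d=A$ times the law of $\xi_j$.

Let $\tau=\sum_l\alpha_l\pi_{c_l}$ and $\tau'=\sum_l\alpha_l'\pi_{c_l'}$ belong to $\Model(\cH_{k,2\eps,R})$. Then $\mu:=\sum_l\alpha_l\delta_{c_l/\sigma}-\sum_l\alpha_l'\delta_{c_l'/\sigma}$ belongs to $\cS$, and
\begin{equation}\label{eq:dictionary}
\|\cA(\tau)-\cA(\tau')\|^2=A^{-1}\|\mu\|_m^2,\qquad\|\tau-\tau'\|_\kappa^2=A^{-1}\|\mu\|_K^2,
\end{equation}
the second identity being the expectation of the first. Theorem~\ref{thm:core} therefore yields~\eqref{eq:rip} under condition~\eqref{eq:mcore}. For Diracs, $r\beta A\le24\sqrt k\,dR/\eps$, so~\eqref{eq:mclust} implies~\eqref{eq:mcore} after adjusting $C$. For Gaussians, $r\beta=2\sigma R\le4sR$ and $\log A\le d/s^2$, so the same is true of~\eqref{eq:mgmm}. This proves part 1 of Theorems~\ref{thm:clustering} and~\ref{thm:gmm}.

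\subsection{Control of loss differences}

\begin{lemma}\label{lem:lrip}
In either task, assume that~\eqref{eq:rip} holds on $\Model(\cH_{k,2\eps,R})$, and let $C_{\cA}$ be as in the corresponding theorem. For all $\tau,\tau'\in\Model(\cH_{k,2\eps,R})$ and $h,h'\in\cH_{k,2\eps,R}$,
\[
\int\big(\ell(\cdot,h)-\ell(\cdot,h')\big)\,d(\tau-\tau')\le C_{\cA}\|\cA(\tau)-\cA(\tau')\|.
\]
\end{lemma}

\begin{proof}
Let $L$ be the Lipschitz constant of $G(c):=\E_{X\sim\pi_c}[\ell(X,h)-\ell(X,h')]$ on $\{c:\|c\|\le R\}$. With $\mu$ as above, the left-hand side equals $\int G(\sigma x)\,d\mu(x)$. By Proposition~\ref{prop:lip}, \eqref{eq:dictionary} and~\eqref{eq:rip}, it is at most
\[
3\sqrt k\,RL\,\|\mu\|_K\le3RL\sqrt{kA/(1-\delta)}\;\|\cA(\tau)-\cA(\tau')\|.
\]
For clustering, each loss is a minimum of functions that are $p(2R)^{p-1}$-Lipschitz on the ball. Thus $RL\le p(2R)^p$, and $3p\sqrt A\le6\sqrt6\le15$. For Gaussian mixtures,
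\[
\nabla_x\ell(x,h)=x-\sum_l\frac{\alpha_l\pi_{c_l}(x)}{\pi_h(x)}\,c_l,
\]
where the sum is a convex combination of the means. Hence $\ell(\cdot,h)-\ell(\cdot,h')$ is $2R$-Lipschitz on $\RR^d$, and so is its Gaussian average $G$. This gives $3RL\le6R^2$.
\end{proof}

Part 2 of both theorems follows from this lemma by the triangle inequality and, for $k$-means, the centroid condition. The details are in Appendix~\ref{app:risk}.

\section{Conclusion and perspectives}

The guarantees for compressive clustering and compressive Gaussian mixture modeling rest on one geometric estimate, Lemma~\ref{lem:orth}. Its lower bound controls loss differences and confines the parameters to a ball. Its upper bound, applied after a dilation, gives concentration.

\paragraph{Sketch sizes linear in $k$?}
Our sketch sizes remain quadratic in $k$, whereas experiments suggest that about $kd$ moments suffice \citep{KTTG}. One factor $k$ comes from Lemma~\ref{lem:conc} and the other from the dimension of the net. \citet{BG} identify obstructions to improving this dependence within proofs of this type.

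\paragraph{Other kernels?}
The two theorems concern the Gaussian kernel, and identity~\eqref{eq:dilation} makes use of this. The intermediate results of \citet{GBKT} and \citet{BG} apply to more general kernels, and we do not recover them. It would be interesting to know which other frequency distributions admit a similar dilation argument.

\appendix
\section{Remaining proofs for Sections~\ref{sec:clustering} and~\ref{sec:gmm}}\label{app:risk}

Throughout the appendix we assume that~\eqref{eq:rip} holds on $\Model(\cH_{k,2\eps,R})$.

\subsection{Proof of the bound~\eqref{eq:risk}}

Let $\hat\tau\in\Model_{\hat h}$ attain the minimum in~\eqref{eq:decoder}, and take any $h\in\cH$ and $\tau\in\Model_h$. By~\eqref{eq:decoder} and the triangle inequality, $\|\cA(\tau)-\cA(\hat\tau)\|\le(2+\nu)\|\cA(\tau)-\mathbf y\|+\nu'$. Since $h$ is optimal for $\tau$ and $\hat h$ is optimal for $\hat\tau$, Lemma~\ref{lem:lrip} gives
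\begin{align*}
\cE(\tau,\hat h)\le\cE(\tau,\hat h)+\cE(\hat\tau,h)
&=\int\big(\ell(\cdot,\hat h)-\ell(\cdot,h)\big)\,d(\tau-\hat\tau)\\
&\le(2+\nu)C_{\cA}\|\cA(\tau)-\mathbf y\|+C_{\cA}\nu'.
\end{align*}
We also have
\begin{align*}
\cE(\pi,\hat h)&\le D(\pi\|\pi^\star)+\sup_{h'\in\cH}\big(\cE(\pi^\star,h')-\cE(\tau,h')\big)+\cE(\tau,\hat h),\\
\|\cA(\tau)-\mathbf y\|&\le\|\cA(\tau)-\cA(\pi^\star)\|+\|\cA(\pi^\star)-\cA(\pi)\|+\|\cA(\pi)-\cA(\hat\pi_n)\|.
\end{align*}
Combining these three bounds and taking the infimum over $\tau\in\Model(\cH)$ proves~\eqref{eq:risk} for both tasks. This completes the proof of Theorem~\ref{thm:gmm}.

\subsection{The term $D(\pi\|\pi^\star)$ for clustering}

Given $h\in\overline{\cH}$, let $c_l'$ be a center of $h$ closest to $c_l^\star$. We claim that
\begin{align*}
\cR(\pi,h)\le\sum_l\int_{W_l}\|x-c_l'\|^p\,d\pi
&\le\sum_l\int_{W_l}\big(\|x-c_l^\star\|^p+\|c_l^\star-c_l'\|^p\big)\,d\pi\\
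&=\cR(\pi,h^\star)+\cR(\pi^\star,h).
\end{align*}
Only the second inequality needs an argument. For $p=1$ it is the triangle inequality. For $p=2$, the function $(c_l)_l\mapsto\sum_l\int_{W_l}\|x-c_l\|^2d\pi$ dominates $\cR(\pi,\cdot)$ and agrees with it at $h^\star$, so it is minimal at $h^\star$. Its gradient vanishes there, that is, $\int_{W_l}(x-c_l^\star)\,d\pi=0$ for each $l$. The cross terms in the expansion of $\|(x-c_l^\star)+(c_l^\star-c_l')\|^2$ therefore integrate to zero.

Thus $\cE(\pi,h)\le\cE(\pi^\star,h)$ for all $h$, with equality at $h^\star$, and so $D(\pi\|\pi^\star)=0$.

\subsection{Lipschitz property of $\Phi$ for clustering}

Let $z:=x-x'$ satisfy $\|z\|\le R$. Since centers may be repeated, $\delta_z$ and $\delta_0$ belong to $\Model(\cH_{k,2\eps,R})$. By~\eqref{eq:rip}, \eqref{eq:dictionary} and $A\ge1$,
\[
\|\Phi(x)-\Phi(x')\|^2=\|\Phi(z)-\Phi(0)\|^2\le2(1+\delta)\big(1-e^{-\|z\|^2/(2s^2)}\big)\le(1+\delta)\|z\|^2/s^2.
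\]
For arbitrary $x,x'$, subdivide $[x,x']$ into pieces of length at most $R$. This completes the proof of Theorem~\ref{thm:clustering}.

\end{document}
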